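# Performance Limits of Dictionary Learning Below the Compressed Sensing Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $p^{o(1)}$, how many observations are needed to learn a typical dictionary of $p$ atoms from sparse Gaussian combinations. The dimension $m\ge3$ and sparsity $s\ge2$ are fixed, and the signal-to-noise ratio (SNR) is a power of $p$ or infinite. Below an explicit sample size, no scheme improves asymptotically on ignoring the data, even if a nearby reference dictionary is known. Above it, almost all atoms can be recovered without a reference. Existing minimax lower bounds vanish as the SNR grows, whereas the true sample complexity has a plateau on which extra SNR does not change the exponent. Without noise, it is $p^{1+o(1)}$ for $s<m$, jumps to $p^{3+o(1)}$ at $s=m$, and equals $p^{1+2(s-1)/(m-1)+o(1)}$ for all $s\ge m$.

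## 1. Introduction

Suppose that $Y=(y_1,\dots,y_N)$ consists of independent copies of
$$y=Dx+\sigma w\in\mathbb R^m. \tag{1}$$
The unknown dictionary $D$ has unit columns $d_1,\dots,d_p$, called atoms. The vector $x$ has a uniformly random support of size $s$ with independent standard Gaussian entries, and $w\sim\mathcal N(0,I)$. We put $\mathrm{SNR}=\sigma^{-2}$.

*State of the Art:* Jung, Eldar and Görtz [1] studied the minimax risk $\varepsilon$ over a Frobenius ball of radius $r\le p^{-1/2}$. For $p>64$ and $m\ge192s(9+2\log(p/s))$, they obtained
$$\varepsilon\ge\min\Big\{\frac{r^2}{16},\ \frac{p^2}{5120\,Ns\,\mathrm{SNR}}\Big\}. \tag{2}$$
They expected the compressed sensing condition $m\gtrsim s\log(p/s)$ to be necessary for accurate learning. They also suggested that (2) might be improved by accounting for the unknown supports. The later bounds in [2, 3] still reveal the supports or the coefficients to the learner, and they too vanish as $\mathrm{SNR}\to\infty$.

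Sufficient conditions for local recovery of incoherent dictionaries appear in [4, 5]. Noiseless identifiability for $s<m$ is treated in [6, 7]. Peng [8] finds sharp rates near collisions of atoms when their number is fixed. Closest to our regime, Anderson et al. [9] prove superpolynomial lower bounds for Gaussian location mixtures and noisy independent component analysis in low dimension. The superpolynomial part of our theorem is an analogue of their result.

*Contribution:* We find the exact exponent throughout the interior of the range where the sample complexity is polynomial. The lower bound does not reveal the supports and remains effective without noise. Two learning schemes attain it, one looking for single atoms and one for $s$-dimensional subspaces.

*Outline of the Paper:* Section 2 defines the problem, Section 3 states the result, and Section 4 proves it. Section 5 evaluates it for the dimensions simulated in [1].

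*Notation:* Limits are taken as $p\to\infty$. Constants $c,C>0$, and those hidden in $\lesssim$, do not depend on $p$. A quantity is *negligible* if it is $O(p^{-L})$ for every $L$. We write $X\prec b$ if $\mathrm P\{|X|>p^cb\}$ is negligible for every $c>0$. Such bounds survive polynomially large union bounds.

The uniform law on the unit sphere is $\mu$, and $g_\tau$ is the law or density of $\mathcal N(0,\tau^2I)$. We put $\langle u\rangle=1+|u|$ and $|v-v'|_\pm=\min\{|v-v'|,|v+v'|\}$. Unless stated otherwise, distances between atoms are taken in this sense. The projection onto the orthogonal complement of the span of $V$ is $P_V^\perp$.

## 2. Problem Formulation

### 2.1 The Dictionary Learning Problem

Fix $m\ge3$, $s\ge2$ and $a\in[0,\infty]$, and let $\mathrm{SNR}=p^{2a}$. The value $a=\infty$ means $\sigma=0$. The local minimax risk of [1] is
$$\varepsilon(D_0,r)=\inf_{\widehat D}\ \sup_{\|D-D_0\|_F\le r}\mathrm E\|\widehat D(Y)-D\|_F^2,$$
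where $D$ has unit columns. Returning $D_0$ shows that $\varepsilon\le r^2$.

A *random dictionary* has independent atoms with law $\mu$. Their typical spacing is of order $\Delta=p^{-1/(m-1)}$. To measure whether the atoms of a random dictionary are resolved, define
$$R_N=\inf_{\widehat D}\ \mathrm E\,\frac1p\sum_{j=1}^p\min\Big\{1,\ \Delta^{-2}\min_{i\le p}|d_j-\widehat d_i(Y)|_\pm^2\Big\}.$$
The expected squared Frobenius error of any scheme is at least $p\Delta^2R_N$, even after the best choice of signs and permutation. The risk without data satisfies $R_0\ge c$, since $2p$ caps of radius $c\Delta$ cover at most half the sphere.

### 2.2 Information Theory with Hidden Supports

Let $P_D$ be the law of (1), and let $\mathrm E_D$ denote expectation under it. Let $\nu_d$ be the law of a standard Gaussian multiple of $d$. Then $\nu=\int\nu_d\,\mu(\mathrm dd)$ has density $c|y|^{1-m}e^{-|y|^2/2}$, and the average of $P_D$ is $\bar P=\nu^{*s}*g_\sigma$.

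For $z=u+i\xi\in\mathbb C^m$, put
$$A_z(d)=e^{-(z^Td)^2/2},\qquad \bar A_z=\int A_z\,\mathrm d\mu,\qquad B_z=A_z-\bar A_z.$$
Since $m\ge3$, a coordinate of a random atom has a bounded density, which is continuous and positive at zero. Hence
$$|A_z|\le e^{|\xi|^2/2}A_u,\qquad \bar A_u\lesssim\langle u\rangle^{-1},\qquad \lim_{|u|\to\infty}|u|\bar A_u=c_m>0. \tag{3}$$

For a function $h$ of $t$ atoms, let $\Sigma[h]$ and $\mathrm{Av}[h]$ be its sum and average over ordered tuples of distinct atoms of $D$. The Fourier transform of $P_D$ has the Hoeffding decomposition [10]
$$\widehat P_D(z)=e^{-\sigma^2z^Tz/2}\sum_{t=0}^s\binom st\bar A_z^{\,s-t}\,\mathrm{Av}[B_z^{\otimes t}]. \tag{4}$$
Informally, the fine structure of the $t$th term comes from observations in which $s-t$ coefficients happen to be small. We bound $I(Y;D)$ directly from (4). Only $t=1$ and $t=s$ turn out to determine the answer.

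## 3. A Lower Bound and Its Tightness

For $a>1/(m-1)$, define $\gamma=\min\{\gamma_1,\gamma_s\}$, where
$$\gamma_1=\begin{cases}\dfrac{2(s-1)}{m-1},&m<2s,\\[2mm] \max\Big\{\dfrac{s-1}{m-s},\ 1-(m-2s+1)a\Big\},&m\ge2s,\end{cases}$$
$$\gamma_s=\begin{cases}\max\{0,\ s-(m-s)a\},&s<m,\\ \infty,&s\ge m.\end{cases}$$
In all cases $\gamma_1\le2(s-1)/(m-1)$.

**Theorem 3.1.** *Let $a>1/(m-1)$ and $\eta>0$.*

*(i) If $N\le p^{1+\gamma-\eta}$, then $R_N=R_0-o(1)$. Moreover, for every sequence of radii $0<r=o(\sqrt p)$ and a random reference dictionary $D_0$,*
$$\varepsilon(D_0,r)/r^2\to1\quad\text{in probability}.$$

*(ii) If $N\ge p^{1+\gamma+\eta}$, then $R_N\to0$.*

*If $a<1/(m-1)$, the conclusions of (i) hold for every polynomially bounded $N$.*

The theorem clarifies the role of the compressed sensing condition. The sample complexity is $p^{1+o(1)}$ exactly when $s<m$ and
$$m\ge s+\frac{2s\log p}{\log\mathrm{SNR}}.$$
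This is the counting condition $p^s\sigma^{m-s}\le1$ for distinguishing supports. The boundary of polynomial learnability is instead $m=1+2\log p/\log\mathrm{SNR}$, which does not involve $s$.

Appending zero rows to $D_0$ cannot decrease $\varepsilon$, since the padded dictionaries form a subproblem whose extra coordinates contain only noise. Thus, for every $L$, part (i) gives examples with constant sparsity that satisfy all hypotheses of (2) and have $\varepsilon=(1-o(1))r^2$ at $N=p^L$, however large the SNR.

Sharpness refers to the risk $R_N$. We do not claim that the threshold is sharp for $\varepsilon(D_0,r)$ at every radius, and we do not treat the boundary value $a=1/(m-1)$.

## 4. Proof of the Main Result

The theorem follows from three lemmas about a random dictionary.

**Lemma 4.1.** *Let $0<a<\infty$. Suppose either that $a<1/(m-1)$ and $N\le p^{O(1)}$, or that $a>1/(m-1)$, $\gamma>0$ and $N\le p^{1+\gamma-\eta}$. Then $I(Y;D)=o(p)$.*

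**Lemma 4.2.** *Let $1/(m-1)<b<\min\{a,1\}$ and $(m-s)b\le1$. If $N\ge p^{2-(m-2s+1)b+\eta}$, then $R_N\to0$.*

**Lemma 4.3.** *Let $s<m$ and $T=(m-s)a$. Suppose that $s/2<T\le s$ and $(m-1)a>s$. If $N\ge p^{1+s-T+\eta}$, then $R_N\to0$.*

*Proof of Theorem 3.1.* First suppose that Lemma 4.1 applies. Independence and symmetry of the atoms give $I(Y;d_j)\le I(Y;D)/p=o(1)$. By Pinsker's inequality, the law of $(Y,d_j)$ is within $o(1)$ in total variation of the product of its marginals. The loss is bounded, so $R_N=R_0-o(1)$.

For the local risk, put $\rho=r/\sqrt p$. Given a random $D_0$, draw each $d_j$ independently and uniformly among the unit vectors at Euclidean distance $\rho$ from $d_{0,j}$. Then $\|D-D_0\|_F=r$, and $D$ is itself a random dictionary. Since $D_0\to D\to Y$ is a Markov chain,
$$p\,I(Y;d_j\mid D_0)\le I(Y;D\mid D_0)\le I(Y;D)=o(p).$$
Given $D_0$, the total variance of $d_j$ is $\rho^2(1-\rho^2/4)$. We may restrict its estimate to the ball of radius $\rho$ around $d_{0,j}$, where the loss is at most $4\rho^2$. Pinsker's inequality now gives $\mathrm E\,\varepsilon(D_0,r)\ge(1-o(1))r^2$. Together with $\varepsilon\le r^2$, this proves convergence in probability.

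Three cases of the lower bound remain.

- If $\gamma=0$, reveal the supports and the at most $sN=o(p)$ atoms that occur. All other atoms keep their prior laws.
- If $a=0$, the data can be simulated by adding noise to data with a small positive $a$.
- If $a=\infty$ and $s\ge m$, compare with a large finite $a$, which has the same $\gamma$. The $m$th singular value of a matrix of $s$ random atoms is below $\sqrt\sigma$ with probability $O(\sqrt\sigma)$. Otherwise, adding noise changes the corresponding Gaussian law by $O(\sigma)$ in total variation. The two joint laws of $(D_0,D,Y)$ therefore differ by $O(N\sqrt\sigma)=o(1)$.

For (ii), apply Lemma 4.2 with $\eta/2$ in place of $\eta$. Take $b$ close to $1/(m-1)$ if $m<2s$, and close to $\min\{a,1/(m-s)\}$ otherwise. This attains $\gamma_1$.

If $\gamma_s<\gamma_1$, add noise if necessary so that $T=(m-s)a=s-\gamma_s$. Then
$$s-T<\frac{2(s-1)}{m-1}\le\min\Big\{\frac s2,\ \frac{s(s-1)}{m-1}\Big\}.$$
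These inequalities give $T>s/2$ and $(m-1)a>s$, so Lemma 4.3 applies. ∎

In the proofs below, $\kappa>0$ is a constant chosen sufficiently small in terms of the fixed parameters.

### 4.1 A Moment Inequality

For a function $h$ of $t$ atoms and $J\subseteq\{1,\dots,t\}$, let $\mathrm E_J$ integrate the arguments in $J$ against $\mu$. We use a version of the moment bounds of Giné, Latała and Zinn [11].

**Lemma 4.4.** *For fixed $t$ and bounded $h$, possibly depending on $p$,*
$$\Sigma[h]\prec\max_{J\cap J'=\emptyset}p^{|J|+|J'|/2}\big\|\mathrm E_{J'}(\mathrm E_Jh)^2\big\|_\infty^{1/2}. \tag{5}$$
*If $h\ge0$, then $\Sigma[h]\prec\max_Jp^{|J|}\|\mathrm E_Jh\|_\infty$.*

*Proof.* Assign the indices independently and uniformly to classes $I_1,\dots,I_t$. Then $\Sigma[h]$ is $t^t$ times the expected sum over $I_1\times\dots\times I_t$, so it suffices to bound the moments of such sums.

For $q\ge2$ and at most $p$ i.i.d. Hilbert-valued variables, Rosenthal's inequality [12] gives
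$$\Big\|\sum X_j\Big\|_{L^q}\le C_q\big(p\|\mathrm EX\|+p^{1/2}\|X\|_{L^2}+p^{1/q}\|X\|_{L^q}\big).$$
Apply it to one class at a time. The three terms respectively integrate out the argument, retain it as an $L^2(\mu)$ coordinate, or bound it by a supremum. Thus $\|\Sigma[h]\|_{L^q}$ is at most $C_{q,t}p^{t/q}$ times the right side of (5). Markov's inequality with large $q$ proves (5).

For $h\ge0$, use $\mathrm E_{J'}(\mathrm E_Jh)^2\le\|\mathrm E_Jh\|_\infty\,\mathrm E_{J\cup J'}h$. ∎

### 4.2 Proof of Lemma 4.1

We reveal a coarse description of the dictionary, and then show that the data say little about the rest.

**Step 1: A smoothed model.** Let $k=\lceil p^{1/(m-1)-\kappa}\rceil$. Let $\Pi$ be the orthogonal projection in $L^2(\mu)$ onto polynomials of degree at most $k$. Its rank is $n\asymp k^{m-1}\lesssim p^{1-\kappa}$. By rotation invariance, its kernel satisfies $|\Pi(v,d)|\le n$ and $\int\Pi(v,d)^2\mu(\mathrm dd)=n$. Define
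$$q_t(v_1,\dots,v_t)=\mathrm{Av}\Big[\bigotimes_{i\le t}(\Pi(v_i,\cdot)-1)\Big],$$
$$q_D(v_1,\dots,v_s)=\mathrm{Av}\Big[\bigotimes_{i\le s}\Pi(v_i,\cdot)\Big]=1+\sum_{J\ne\emptyset}q_{|J|}(v_J).$$
Lemma 4.4 and a polynomially fine net give $\|q_t\|_\infty\prec(n/p)^{t/2}$. Hence the event $\mathcal E$ that all $\|q_t\|_\infty\le2^{-s-1}$ fails with negligible probability.

On $\mathcal E$, the function $q_D\ge1/2$ is a probability density. Put
$$Q_D=g_\sigma*\int\nu_{v_1}*\dots*\nu_{v_s}\,q_D(v)\,\mu^{\otimes s}(\mathrm dv).$$
Since $\nu(y)\gtrsim e^{-2|y|^2/3}$, we have $Q_D\ge\bar P/2\gtrsim e^{-2|y|^2/(3s)}$. We therefore use the norm
$$\|f\|_*^2=\int f^2e^{2|y|^2/(3s)}\mathrm dy=c\iint|\widehat f(u+i\xi)|^2e^{-3s|\xi|^2/2}\,\mathrm du\,\mathrm d\xi. \tag{6}$$
The identity follows from Plancherel's theorem in $u$ and Gaussian integration in $\xi$. Every Gaussian component of $P_D$ or $Q_D$ has covariance between $\sigma^2I$ and $(s+\sigma^2)I$, so its norm is $O(\sigma^{-m})$.

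**Step 2: Side information of small entropy.** By inclusion–exclusion, $q_D(v)$ is a polynomial of degree at most $s$ in sums $\sum_jf(d_j)$. Here each $f$ is a product of at most $s$ functions $\Pi(v_i,\cdot)$. These $f$ are bounded by $n^s$ and lie in the space of polynomials of degree at most $sk$, which has dimension $O(n)$.

Round the corresponding sums for an orthonormal basis of this space to a sufficiently fine inverse polynomial precision. For any prescribed $L$, this gives a label $Z(D)$ of entropy $O(n\log p)$ such that dictionaries with the same label satisfy $\|Q_D-Q_{D'}\|_*\le p^{-L}$.

Let $Q^Z=Q_{D'}$ for a representative $D'\in\mathcal E$ of the label. Give $\mathcal E^c$ its own label, with $Q^Z=\bar P$. As in Yang and Barron [13],
$$I(Y;D)\le O(n\log p)+N\,\mathrm E\,\mathrm{KL}(P_D\|Q^Z). \tag{7}$$
On $\mathcal E^c$ the divergence is $O(\log p)$, so that event contributes negligibly.

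For densities $P,Q$, any splitting $P-Q=f_1+f_2$, and $M\ge e$,
$$\mathrm{KL}(P\|Q)\le\log M\Big(2\|f_1\|_1+4\int\frac{f_2^2}Q+\frac1M\int\frac{P^2}Q\Big). \tag{8}$$
Indeed, $x\log x-x+1$ is at most $\min\{(x-1)^2,|x-1|\log M\}$ for $x\le M$, and at most $x^2(\log M)/M$ for $x>M$. Take $M$ to be a large power of $p$. It remains to split $P_D-Q_D$ into a part with small $L^1$ norm and a part with small $\|\cdot\|_*^2$.

**Step 3: Removing the low frequencies.** Formula (4) holds for $Q_D$ with $\Pi B_z$ in place of $B_z$. Thus
$$P_D-Q_D=\sum_{t=1}^s\binom stF_t*g_\sigma,\qquad F_t=\nu^{*(s-t)}*M_t,$$
where $\widehat M_t(z)=\mathrm{Av}[B_z^{\otimes t}-(\Pi B_z)^{\otimes t}]$. The second average equals $\int A_z^{\otimes t}q_t\,\mathrm d\mu^{\otimes t}$. On $\mathcal E$, the signed measure $M_t$ therefore has total variation at most $2^t+1$.

Terms with different index sets are orthogonal, so
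$$\mathrm E|\widehat M_t(z)|^2\lesssim p^{-t}\|B_z\|_2^{2t-2}\|B_z-\Pi B_z\|_2^2.$$
By (3), $\|B_z-\Pi B_z\|_2^2\le\|B_z\|_2^2\lesssim e^{|\xi|^2}\langle u\rangle^{-1}$.

Derivatives of $A_z$ of order at most $L$ are bounded on the sphere by $C_L\langle u\rangle^L\langle\xi\rangle^{2L}e^{|\xi|^2/2}$. Applying powers of the spherical Laplacian gives, for even $L$,
$$\|B_z-\Pi B_z\|_2\lesssim(\langle u\rangle/k)^L\langle\xi\rangle^{2L}e^{|\xi|^2/2}.$$
Use this last bound for $|u|\le k_0:=kp^{-\kappa}$, and the preceding one elsewhere. Put $\beta_t=m-2s+t$. For $0<\tau\le1/2$, identity (6) yields, up to a negligible term,
$$\mathrm E\|F_t*g_\tau\|_*^2\lesssim p^{-t}\int_{k_0}^\infty x^{\beta_t-1}e^{-\tau^2x^2}\mathrm dx. \tag{9}$$
The integral in $\xi$ converges because $s+\tau^2<3s/2$.

If $a<1/(m-1)$, choose $\kappa$ so that $\sigma k_0\ge p^\kappa$. Then (9) is negligible at $\tau=\sigma$, and (7) proves the lemma.

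**Step 4: The exponent.** Now let $a>1/(m-1)$. We show that each $t$ contributes at most $p^{-\gamma+O(\kappa)}$ to the expectation of (8).

*Case $\beta_t\le0$.* At $\tau=\sigma$, (9) is $O(p^{-t}k_0^{\beta_t}\log p)$. This suffices, since $t-\beta_t/(m-1)$ increases with $t$ and equals $2(s-1)/(m-1)$ at $t=1$.

In the remaining cases $\beta_t>0$. Then $s<m$, and (9) is $O(p^{-t}\tau^{-\beta_t})$.

*Case $t=s$.* Taking $\tau=\sigma$ gives $p^{-s+(m-s)a}=p^{-\gamma_s}$.

*Case $t<s$ and $\gamma_1>(s-1)/(m-s)$.* Necessarily $m\ge2s$, $a<1/(m-s)$ and $\gamma_1=1-a\beta_1$. Taking $\tau=\sigma$ suffices, because
$$t-a\beta_t=\gamma_1+(t-1)(1-a)\ge\gamma_1.$$

*Case $t<s$ and $\gamma_1\le(s-1)/(m-s)$.* Put $\tau=p^{-t/(m-s)}$. The measure $\nu$ gives mass $O(x)$ to the ball of radius $x$, and $\int_{|y|>x}|\nabla\nu|\lesssim\log(1/x)$ for small $x$. Hence $\|\nu-\nu*g_\tau\|_1\lesssim\tau\log p$.

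Assign the part $M_t*g_\sigma*(\nu-\nu*g_\tau)^{*(s-t)}$ of $F_t*g_\sigma$ to $f_1$. On $\mathcal E$, its $L^1$ norm is $O((\tau\log p)^{s-t})$. The remainder is a fixed linear combination of terms $F_t*g_{\tau'}$ with $\tau\le\tau'=o(1)$. By (9), their expected squared norms are $O(p^{-t}\tau^{-\beta_t})=O(\tau^{s-t})$. Finally,
$$\tau^{s-t}=p^{-t(s-t)/(m-s)}\le p^{-(s-1)/(m-s)}\le p^{-\gamma}.$$

Thus (7) gives $I(Y;D)\lesssim p^{1-\kappa}\log p+Np^{-\gamma+O(\kappa)}=o(p)$. ∎

### 4.3 Proof of Lemma 4.2

The scheme looks for peaks of a directional statistic, an idea used in source separation by Bofill and Zibulevsky [14].

Fix a nonzero smooth even function $0\le\chi\le1$ supported in $\{1\le|x|\le2\}$. On a Euclidean space, let $\psi(y)=\mathrm E\cos(\zeta^Ty)$, where $\zeta$ has a fixed smooth radial density supported in $\{1\le|\zeta|\le2\}$. Thus $\psi$ is radial and rapidly decreasing.

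Put $K=p^b$, $\tau=p^\kappa/K$ and $\rho=p^{2\kappa}/K$, with $\kappa$ so small that $p\rho^{m-1}\to0$. For a unit vector $v$, define
$$h_v(y)=\chi(v^Ty)\,\psi(KP_v^\perp y)=\int e^{iu^Ty}\omega_v(\mathrm du).$$
Here $u=\alpha v+K\zeta$ with $\zeta\perp v$, and $\alpha$ is weighted by the inverse Fourier transform of $\chi$. The signed measure $\omega_v$ has bounded total variation and is supported in $\{|u|\ge K\}$. By (4),
$$\mathrm E_Dh_v=\sum_{t=0}^s\binom st\mathrm{Av}[\Lambda_t],\qquad \Lambda_t=\int e^{-\sigma^2|u|^2/2}\bar A_u^{\,s-t}B_u^{\otimes t}\,\omega_v(\mathrm du).$$

**Step 1: The linear term.** Let
$$\lambda(v,d)=\Lambda_0+\Lambda_1(d)=\int h_v\,\mathrm d(\nu_d*\nu^{*(s-1)}*g_\sigma),\qquad \lambda_0=\lambda(v,v).$$
By (3), $|\lambda|\lesssim K^{1-s}$. Since $\sigma K\to0$, dominated convergence gives
$$K^{s-1}\lambda_0\to\mathrm E\chi(x)\cdot\mathrm E(c_m/|\zeta|)^{s-1}>0,\qquad x\sim\mathcal N(0,1).$$
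Also $|\lambda(v,d)-\lambda_0|\lesssim\lambda_0K|v-d|_\pm$, because $|\nabla A_u|\le|u|$.

We claim that $\lambda(v,d)$ is negligible when $|v-d|_\pm\ge\rho$. Using a smooth cutoff, write $\nu=\nu'+\nu''$, where $\nu'$ is supported in $\{|y|\le\tau\}$ and $\nu''$ vanishes on $\{|y|\le\tau/2\}$. Derivatives of $\nu''$ of order $L$ have $L^1$ norm $O(\tau^{-L})$. Its Fourier transform is therefore negligible for $|u|\ge K$, and we may replace $\nu$ by $\nu'$.

After this replacement, $y=xd+O(\tau)$ outside a set of negligible mass. If $\chi(v^Ty)\ne0$, then $|x|\ge1/2$, so $K|P_v^\perp y|\gtrsim p^{2\kappa}$. This proves the claim. Averaging over $d$ also gives $|\Lambda_0|\lesssim\lambda_0\rho^{m-1}=o(\lambda_0/p)$.

**Step 2: The higher terms.** Let $C(u,u')=\int B_uB_{u'}\,\mathrm d\mu$. On the support of $\omega_v\otimes\omega_v$, we have $|C|\lesssim1/K$. Each coordinate of $\zeta$ has a bounded density, so
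$$\int A_u(d)\,|\omega_v|(\mathrm du)\lesssim\min\{1,(K|P_v^\perp d|)^{-1}\}.$$
Squaring and integrating over $d$, and using $m\ge3$, gives $\iint|C|\,\mathrm d|\omega_v|\,\mathrm d|\omega_v|\lesssim K^{-2}\log K$. Consequently, for $|J'|=l\ge1$,
$$\|\Lambda_t\|_\infty\lesssim K^{t-s},\qquad \|\mathrm E_{J'}\Lambda_t^2\|_\infty\lesssim K^{2t-2s-l-1}\log K.$$
Each $\Lambda_t$ has mean zero in every argument. For $t\ge2$, Lemma 4.4 gives
$$\mathrm{Av}[\Lambda_t]\prec p^{-t}K^{t-s}\max\{1,(p/K)^{t/2}K^{-1/2}\}\lesssim\frac{\lambda_0}p\max\{K/p,K^{-1/2}\}.$$

**Step 3: The sampling error.** Up to a negligible error, $h_v^2$ is bounded by the indicator of $\mathcal C=\{|y|\ge1,\ |P_v^\perp y|\le\tau\}$.

The density $\bar P$ is uniformly bounded on $\{|y|\ge1\}$. Indeed, one of its $s+1$ independent summands must then have norm at least $1/(s+1)$, where its density is bounded. Hence $\bar P(\mathcal C)\lesssim\tau^{m-1}$.

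Suppose instead that only $l<s$ active atoms are averaged, with the others fixed. Bound the indicator by $2e^{-|P_v^\perp y|^2/(2\tau^2)}$ and take Fourier transforms. With $\zeta'$ standard Gaussian in $v^\perp$, the probability of $\mathcal C$ is at most
$$2\,\mathrm E\bar A_{\zeta'/\tau}^{\,l}\lesssim\tau^{\min\{l,m-1\}}\log p.$$
Since $p\tau\ge1$ and $p\tau^{m-s}\ge1$, Lemma 4.4 gives
$$P_D(\mathcal C)\prec\tau^{m-1}+\max_{l<s}p^{l-s}\tau^{\min\{l,m-1\}}\lesssim\tau^{m-1}.$$
By Bernstein's inequality, the sampling error of $h_v$ is $\prec(\tau^{m-1}/N)^{1/2}+1/N$. Under the assumption on $N$, this is at most $p^{-c}\lambda_0/p$.

**Step 4: The scheme.** With probability tending to one, simultaneously for all $v$ in a $K^{-2}$-net of polynomial size,
$$\frac1N\sum_{i=1}^Nh_v(y_i)=\frac sp\sum_{j=1}^p\lambda(v,d_j)+o(\lambda_0/p).$$
Accept the net points at which the left side exceeds $s\lambda_0/(2p)$. Output a maximal subset of them with mutual distances above $2\rho$.

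Every accepted point is within $\rho$ of an atom, so there are at most $p$ outputs. Fill any remaining columns arbitrarily. If an atom has no other atom within $2\rho$, its nearest net point is accepted, so it is within $3\rho=o(\Delta)$ of an output. The other atoms form an expected fraction $O(p\rho^{m-1})=o(1)$. ∎

### 4.4 Proof of Lemma 4.3

We construct one test function for each dictionary and apply a minimum distance rule, following Yatracos [15]. Note that $T>1$. We use the scales
$$\tau=\sigma p^\kappa,\qquad \delta=p^{-(1+T)/(2(m-s))},\qquad \rho=p^{-1/(m-s)}.$$
Each of $\tau/\delta$, $\delta/\rho$, $\rho/\Delta$ and $p\delta^{m-s}$ is at most $p^{-c}$.

For a matrix $U$ of $s$ unit columns, let $\operatorname{vol}U=\det(U^TU)^{1/2}$, and let $U^+$ be its pseudoinverse. Let $\phi(U)\in[0,1]$ be a smooth function of the volume, equal to zero below $1/4$ and to one above $1/2$. With $\chi$ and $\psi$ as before, define
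$$h(U;y)=\phi(U)\,\psi(P_U^\perp y/\sigma)\prod_{i=1}^s\chi((U^+y)_i),\qquad G_D(y)=\sum_{|S|=s}h(D_S;y).$$
The function $h$ is invariant under permutations and sign changes of the columns, and has Lipschitz constant $p^{O(1)}$. It is negligible outside
$$\mathcal T(U)=\{y:\ |P_U^\perp y|\le\tau,\ \tfrac12\le|(U^+y)_i|\le3\text{ for all }i\}.$$
We take $\mathcal T(U)$ to be empty if $\operatorname{vol}U<1/4$. Points of $\mathcal T(U)$ have bounded norm, and they are at distance at least $1/8$ from the span of any proper subset of the columns.

**Step 1: Cancellation.** *Integrating $h(U;y)$ over any one column gives a uniformly negligible result.*

Let $F$ be the span of the other columns. Condition on the component of the free column in $F$. This fixes $\phi(U)$, and the direction $\theta$ of the remaining component is uniform in $F^\perp$.

Put $y_0=P_F^\perp y$. We may assume that $|y|\le C$ and $|y_0|\ge1/8$. The cutoffs restrict $\theta$ to the two caps $|\theta^Ty_0|\ge c|y_0|$. On each cap, use as coordinate the component $\theta'\in\mathbb R^{m-s}$ of $\theta$ orthogonal to $y_0$.

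Since $|P_U^\perp y|=|y_0||\theta'|$, the integral has the form
$$\int f(\theta')\psi(|y_0|\theta'/\sigma)\,\mathrm d\theta'=\mathrm E\widehat f(|y_0|\zeta/\sigma).$$
Here $f$ is smooth and supported in the unit ball, with uniformly bounded derivatives of each order. The result is $O(\sigma^L)$ for every $L$.

**Step 2: Incidence bounds.** Fix $s-l$ columns with span $F$, and let the other $l\ge1$ be random. Then
$$\mathrm P\{y\in\mathcal T(U)\}\lesssim\tau^{m-s}, \tag{10}$$
and, if $l\ge2$,
$$\mathrm P\{y,y'\in\mathcal T(U)\}\lesssim\tau^{m-s}\min\Big\{1,\frac{\tau}{\operatorname{dist}(y',F+\mathbb Ry)}\Big\}^{m-s}. \tag{11}$$

To see this, orthonormalize $P_F^\perp y$ and $P_F^\perp y'$ to obtain $e_1,e_2$. The events force $|P_U^\perp e_1|\lesssim\tau$ and $|P_U^\perp e_2|\lesssim\tau/\operatorname{dist}(y',F+\mathbb Ry)$. The range of $P_U^\perp$ is a uniformly random $(m-s)$-dimensional subspace of $F^\perp$. We may instead fix this subspace and take $(e_1,e_2)$ to be a random orthonormal pair.

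The condition on $e_1$ gives (10). Given such an $e_1$, the projection restricted to $F^\perp\cap e_1^\perp$ has $m-s$ singular values of at least $1/2$. The condition on $e_2$ then gives (11).

Step 1, (10), Lemma 4.4 and a net in $y$ yield
$$\|G_D\|_\infty\prec(p^s\tau^{m-s})^{1/2}=p^{(s-T)/2+O(\kappa)}. \tag{12}$$

**Step 3: Only nearby subspaces respond.** Fix a full-rank matrix $V$ of $s$ unit columns. With $x\sim\mathcal N(0,I_s)$, put $H(U,V)=\mathrm Eh(U;Vx+\sigma w)$. Call $U$ *close* to $V$ if each of its columns is within $\delta$ of $\operatorname{span}V$. We show that, except with negligible probability over $D$,
$$\mathrm EG_D(Vx+\sigma w)=\sum_{S:\ D_S\text{ close to }V}H(D_S,V)+O\Big(\frac{p^{-c}}{\operatorname{vol}V}\Big). \tag{13}$$

Let $\mathcal A(U)$ be the $s$-dimensional volume of $\mathcal T(U)\cap\operatorname{span}V$. The density of $Vx$ on its span is $O(1/\operatorname{vol}V)$. Thus $\operatorname{vol}(V)|H(U,V)|\lesssim\mathcal A(U)$, up to a negligible error. Apply (5) to the kernel
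$$\operatorname{vol}(V)\,H(U,V)\,\mathbf 1\{U\text{ not close to }V\}.$$
There are three kinds of terms.

*Terms with $J=J'=\emptyset$.* If $U$ is not close, the largest principal angle between the two spans has sine above $\delta$. Lines in the corresponding direction of $\operatorname{span}V$ meet $\mathcal T(U)$ in length $O(\tau/\delta)$. Hence $\mathcal A(U)\lesssim\tau/\delta$.

*Terms with $J=\emptyset$ and $|J'|=l\ge1$.* For each $y$, the span of $V$ contains an $(l-1)$-dimensional subspace orthogonal to $F+\mathbb Ry$. Integrating (10) or (11) over bounded $y,y'\in\operatorname{span}V$ therefore gives
$$p^l\,\mathrm E_{J'}\mathcal A^2\lesssim p^l\tau^{m-s+\min\{l-1,m-s\}}\log p\le p^{\,l-T-\min\{a(l-1),T\}+O(\kappa)}.$$
We have $l-2T<0$. The expression $l-T-a(l-1)$ is affine in $l$, and its values at $l=1$ and $l=s$ are $1-T<0$ and $s-(m-1)a<0$. The bound is therefore at most $p^{-c}$.

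*Terms with $J\ne\emptyset$.* By Step 1, the integral over tuples that are not close is the negative of the integral over close tuples, up to a negligible error. Since $|H|\le1$, these terms are $O((p\delta^{m-s})^{|J|+|J'|/2})$.

This proves (13). Let $\mathcal N$ be a $p^{-L}$-net of the sphere of polynomial size, with $L$ a sufficiently large constant. With probability tending to one, (13) holds for all full-rank $V\in\mathcal N^s$. Since $p\delta^{m-s}\le p^{-c}$, a union bound also shows that each such span has only $O(1)$ atoms of $D$ within distance $\delta$.

**Step 4: Candidate dictionaries.** Call $D'\in\mathcal N^p$ *regular* if it has the following properties.

1. The average of $1/\operatorname{vol}D'_{S'}$ over $s$-element sets $S'$ is at most $\log p$.
2. All but $p/\log p$ columns are *isolated*, meaning that no other column is within $3\rho$.
3. For every unit vector $v$, at most a fraction $1/(p\log p)$ of the sets $S'$ are *exceptional*. This means that $v$ is within $\delta$ of $\operatorname{span}D'_{S'}$ but not within $\rho$ of any of its columns.

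The rounding $\widetilde D$ of $D$ to the net is regular with probability tending to one. For property 1, the volume of $s$ random atoms is a product of independent norms of projections of rank at least two. Its reciprocal has finite mean, so Markov's inequality applies. In particular, all volumes exceed $p^{-s-1}$. Rounding then changes them by a factor $1+o(1)$ and moves the spans by $o(\delta)$.

Property 2 follows from $p\rho^{m-1}\le p^{-c}$. For property 3, take $v\in\mathcal N$ and apply Lemma 4.4 to the indicator of being exceptional, with $3\delta$ and $\rho/2$ in place of $\delta$ and $\rho$. The terms with zero, one, or at least two fixed columns show that the exceptional fraction is
$$\prec\delta^{m-s}+p^{-1}(\delta/\rho)^{m-s}+p^{-2}\le p^{-1-c}.$$
The slack in the two radii extends this to $\widetilde D$ and to all $v$.

**Step 5: The test detects missing atoms.** Let $H_0=(\mathrm E\chi(x_1))^s\,\mathrm Ee^{-|\zeta|^2/2}>0$. The vectors $U^+w$ and $P_U^\perp w$ are independent. For $z$ orthogonal to the columns of $U$,
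$$\mathrm E\psi(z+P_U^\perp w)=\mathrm E\big[\cos(\zeta^Tz)e^{-|\zeta|^2/2}\big]\le\mathrm Ee^{-|\zeta|^2/2}.$$
Suppose that the columns of $U$ and $V$ can be paired at distances at most $\rho$. Since $\chi$ is nonnegative and Lipschitz,
$$H(U,V)\le H_0\phi(U)+O(\rho). \tag{14}$$
If the distances are $o(\sigma)$, then $H(U,V)=H_0\phi(U)+o(1)$.

Let $D'$ be any regular dictionary. Let $\mathcal M(D')$ index the atoms of $D$ that are within $\rho$ of a column of $D'$. Average (13) over $V=D'_{S'}$. By property 1, the error is $o(1)$.

Discard the sets $S'$ that contain a nonisolated column or are exceptional for some $d_j$. They form a fraction $O(1/\log p)$, and each contributes $O(1)$. Now suppose that $S'$ is retained, $D_S$ is close to $D'_{S'}$, and $\phi(D_S)>0$. Each atom in $S$ is within $\rho$ of a column in $S'$. These columns are distinct because $\operatorname{vol}D_S\ge1/4$.

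By isolation, each $S$ arises from at most one retained $S'$. Hence (14) gives
$$\mathrm E_{D'}G_D\le H_0\operatorname{avg}_S\big[\phi(D_S)\mathbf 1\{S\subseteq\mathcal M(D')\}\big]+o(1).$$
For $D'=\widetilde D$, a retained $S'$ contributes only the term $S=S'$. Thus $\mathrm E_{\widetilde D}G_D=H_0\operatorname{avg}_S\phi(D_S)+o(1)$.

Applying Lemma 4.4 to $\phi-\mathrm E\phi$, conditionally on $d_j$, shows that $\operatorname{avg}_{S\ni j}\phi(D_S)\ge c$ for every $j$, except with negligible probability. Also $\mathbf 1\{S\not\subseteq\mathcal M\}\ge|S\setminus\mathcal M|/s$. Therefore, with probability tending to one and uniformly over regular $D'$,
$$\mathrm E_{\widetilde D}G_D-\mathrm E_{D'}G_D\ge c\Big(1-\frac{|\mathcal M(D')|}p\Big)-o(1). \tag{15}$$

**Step 6: The scheme.** Let $\mathcal G$ consist of the functions $G_{D''}$, $D''\in\mathcal N^p$, whose supremum norm is at most $p^{(s-T)/2+\eta/4}$. Then $\log|\mathcal G|\lesssim p\log p$. Choose a regular $\widehat D$ minimizing
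$$\max_{G\in\mathcal G}\Big|\frac1N\sum_{i=1}^NG(y_i)-\mathrm E_{\widehat D}G\Big|.$$
By Hoeffding's inequality, with probability tending to one, all these empirical means differ from $\mathrm E_DG$ by
$$O\big(p^{(s-T)/2+\eta/4}\sqrt{p\log p/N}\big)=o(1).$$

For large $L$, we have $\|G_D-G_{\widetilde D}\|_\infty=o(1)$ and $\max_{G\in\mathcal G}|\mathrm E_DG-\mathrm E_{\widetilde D}G|=o(1)$. The criterion is thus $o(1)$ at $\widetilde D$, and hence at $\widehat D$.

By (12), $G_{\widetilde D}\in\mathcal G$ with probability tending to one. It follows that $\mathrm E_{\widetilde D}G_D-\mathrm E_{\widehat D}G_D=o(1)$. By (15), all but $o(p)$ atoms are within $\rho=o(\Delta)$ of a column of $\widehat D$. ∎

## 5. Numerical Example

The experiments in [1] use $m=8$ and $s=2$. For these values and $\mathrm{SNR}=p^{2a}$, Theorem 3.1 gives the following sample complexities as $p\to\infty$.

| Range of $a$ | Sample complexity, up to $p^{o(1)}$ | Attained by |
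|---|---|---|
| $a<1/7$ | superpolynomial | |
| $1/7<a\le1/6$ | $p^{2-5a}$ | single-atom statistic |
| $1/6\le a\le11/36$ | $p^{7/6}$ | single-atom statistic |
| $11/36\le a\le1/3$ | $p^{3-6a}$ | subspace statistic |
| $a\ge1/3$ | $p$ | subspace statistic |

On the plateau, the SNR grows by a factor $p^{5/18}$ without changing the exponent. The single-atom scheme needs only polynomially many evaluations of its statistic. The subspace scheme uses exhaustive search.

## 6. Conclusion

In fixed dimension, the sample complexity of resolving a typical dictionary is $p^{1+\gamma+o(1)}$. The counting condition of compressed sensing marks where it becomes nearly linear. Polynomial learning extends to all noise levels polynomially below the spacing of the atoms. When $s\ge m$, an extra factor $p^{2(s-1)/(m-1)}$ remains even without noise, which no bound proportional to $\mathrm{SNR}^{-1}$ can capture.
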